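# Cube-root approximation of the metric quadratic selective travelling salesman problem with length slack, and its conditional optimality in a covering model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Quadratic Selective Travelling Salesman Problem (QSTSP), a cycle on at most $b$ nodes earns a reward for every pair of nodes that it visits. We ask how much reward can be guaranteed in polynomial time, for symmetric metric costs and non-negative rewards. We give a deterministic algorithm that obeys the cardinality bound, exceeds a length budget by a factor of at most $1+\delta$, and approximates the reward within $O(\delta^{-2}n^{1/3+\varepsilon})$. It also applies to a covering model, in which each of $n$ customers can be served from several sites. In that model the exponent $1/3$ is optimal under the randomized Exponential Time Hypothesis, already with $n^{\log n}$ sites. For the standard QSTSP with polynomially bounded integer lengths, we obtain the ratio $O(n^{4/11+\varepsilon})$ without exceeding the budget.

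**Keywords** Quadratic selective travelling salesman · Quadratic knapsack · Approximation algorithms · Exponential Time Hypothesis

## 1. Introduction

The QSTSP asks for a cycle through some of the nodes of a network. Each visited node earns a reward, and so does each pair of visited nodes, adjacent on the cycle or not. The edges of the cycle must be paid for, and the number of nodes is bounded. Mak and Thomadsen (2006) met the problem in the design of ring networks. They viewed it as a short-cycle problem interacting with a cardinality constrained quadratic knapsack problem, and found facets in order to obtain good bounds on its optimum. Gendreau et al. (1995) studied the version with a budget on the length.

We ask how good such a bound can be in the worst case, given polynomial time. Reward minus cost admits no approximation ratio unless P = NP, since a uniform edge cost can be chosen so that only a $b$-clique makes a profit. We therefore bound the length and approximate the reward.

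The two constituent problems have been studied extensively. With node rewards only, orienteering has a constant ratio (Bansal et al., 2004). Without lengths, one obtains the densest $k$-subgraph problem. Its exponent was brought just below $1/3$ by Feige et al. (2001), and then to $1/4+\varepsilon$ by Bhaskara et al. (2010). Taylor (2016) treated general knapsack weights.

The closest work that combines routing with pair rewards concerns Steiner $k$-forest, where a quota of pairs must be connected at minimum length. Gupta et al. (2010) gave the ratio $O(\sqrt n)$. Recently Chlamtáč (2026) obtained $n^{0.3+\varepsilon}$, and Zhao and Xiao (2026) obtained $n^{1/4}$ up to logarithmic factors. These ratios measure length. Cutting down a tree that is $\lambda$ times too long loses a factor of order $\lambda^2$ in reward, so this route leads to the exponent $1/2$ for our question. We know of no published smaller exponent for general metrics, even when the budget may be exceeded by a constant factor.

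This paper proves three results, all for symmetric metrics and non-negative rewards.

1. With length slack $1+\delta$, the reward can be approximated within $O(\delta^{-2}n^{1/3+\varepsilon})$ (Theorem 3.1). This remains true when each of the $n$ customers can be served from many sites, as in the Generalized TSP (Fischetti et al., 1997).
2. Without slack, the standard QSTSP with polynomially bounded integer lengths has the ratio $O(n^{4/11+\varepsilon})$ (Theorem 4.1).
3. With many sites per customer, the ratio $n^{1/3-\varepsilon}$ is impossible under the randomized Exponential Time Hypothesis (Theorem 5.1). The hard instances have at most $n^{\log n}$ sites and need no lengths at all.

The first and third results determine the exponent of the covering model with slack. They also show that, in this model, routing adds nothing to the exponent of the selection problem.

The algorithm starts from the recursive greedy method of Zelikovsky (1997) and Charikar et al. (1999). The new step is to use the branches that this method *rejects*. When the greedy method earns little, one rejected branch identifies many customers of the optimal cycle. We combine this with a covering step from Gupta et al. (2010). The rejected branch plays the part that a vertex neighbourhood plays in Feige et al. (2001) and Chlamtáč (2026). The lower bound builds on the random clause sets of Dinur and Manurangsi (2018). We compress their consistency checks by hashing, and analyse solutions that give several labels to one clause set.

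Section 2 defines the models. Sections 3, 4 and 5 prove the three results, and Section 6 concludes.

## 2. The models and notation

An instance of the *covering model* has a set $V$ of $n$ customers and a set $U$ of $N$ sites. Site $p$ serves the customers $\Gamma(p)\subseteq V$, and $\Gamma(P)=\bigcup_{p\in P}\Gamma(p)$. The lengths $c(p,q)$ are symmetric and satisfy the triangle inequality. Lengths and rewards are non-negative integers. A set $P$ of sites earns

$$f(P)=\sum_{i\in\Gamma(P)}r_i+\sum_{\{i,j\}\subseteq\Gamma(P)}w_{ij}.$$

The *standard model* is the case $U=V$, $\Gamma(p)=\{p\}$.

A *ring* is a cyclic ordering of a non-empty set of sites. Unlike Mak and Thomadsen, we admit rings on one site, of length $0$, and on two sites, of length $2c(p,q)$. Given $b$ and $B>0$, let OPT be the largest reward of a ring with at most $b$ sites and length at most $B$. Omitting a site never lengthens a ring, so we may assume $b\le n$. We also assume $b\ge2$, the other case being trivial.

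Put $a_{ij}=w_{ij}$ for $i\ne j$, $a_{ii}=2r_i$, and $a(X,Y)=\sum_{i\in X}\sum_{j\in Y}a_{ij}$. Then

$$f(P)=\tfrac12a(\Gamma(P),\Gamma(P)),\qquad f(P\cup P')\ge\tfrac12a(\Gamma(P),\Gamma(P')).\tag{1}$$

For a vector $g$ we write $g(X)=\sum_{i\in X}g_i$, and $H_n$ is the $n$th harmonic number. Two elementary facts will be used repeatedly.

*Thinning.* A ring with $O(b)$ sites can be shortcut to one with at most $b$ sites and a constant fraction of the reward. Split its sites into $O(1)$ groups of size at most $\lfloor b/2\rfloor$, and keep the best two. The claim follows from (1).

*Levelling.* If $g\ge0$ and $g(X)>0$, there are $S\subseteq X$ and $\Delta>0$ with $g_i\ge\Delta$ on $S$ and $|S|\Delta\ge g(X)/H_n$. Otherwise the $j$th largest entry on $X$ would be below $g(X)/(jH_n)$ for every $j$.

## 3. Approximation results with length slack

We first treat linear rewards, recording what the algorithm rejects, and then pass to quadratic rewards.

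Fix an integer $h\ge1$, and put

$$k=\lfloor(2n)^{1/h}\rfloor+1,\qquad \beta=6h(h+1)k.$$

Let $d$ be a metric on $U$ in which distinct sites are at least $1/(2n)$ apart. A *$\lambda$-set at $o$* is the set of sites of a walk that starts at $o$ and has $d$-length at most $\lambda$. A *chain of depth $i$*, for $0\le i\le h$, is a sequence of sites $(p_0,\dots,p_i)$ with $p_0=o$ and $d(p_j,p_{j+1})\le k^{-j}$ for $j<i$.

**Proposition 3.1.** *Given $o$ and integer weights $g\ge0$ on $V$, one can compute in polynomial time a 3-set $P_g$ at $o$, and a set $R_g(\pi)\subseteq V$ for every chain $\pi$, such that*

$$g(R_g(\pi))\le 6hk^{1-i}\,g(\Gamma(P_g))\quad\text{when $\pi$ has depth $i$.}\tag{2}$$

*Moreover, every 1-set $Q$ at $o$ has a family $\Pi(Q)$ of chains, independent of $g$ and with at most $k^i$ members of depth $i$, such that*

$$\Gamma(Q)\subseteq\bigcup_{\pi\in\Pi(Q)}R_g(\pi).\tag{3}$$

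*In particular, $g(\Gamma(P_g))\ge g(\Gamma(Q))/\beta$.*

**Proof:** For a threshold $\theta>0$ we define a deterministic procedure $\mathrm{Grow}(p,i,C)$, where $C$ is a set of customers already counted. It returns a closed walk through $p$ and a set $R\subseteq V\setminus C$ served by that walk.

- If $i=h$, return the trivial walk and $R=\Gamma(p)\setminus C$.
- If $i<h$, start with the trivial walk and $R=\emptyset$. Look for a site $q$ with $d(p,q)\le k^{-i}$ for which $\mathrm{Grow}(q,i+1,C\cup R)$ returns a set $R'$ with $g(R')\ge\theta k^{-i}$. If there is one, add $R'$ to $R$, attach its walk by two copies of the edge $pq$, and look again. Otherwise stop.

Each acceptance adds a customer, so a call makes at most $(n+1)N$ recursive calls. The running time is therefore polynomial for fixed $h$.

The two edges added at an acceptance have total length at most $2g(R')/\theta$. By induction, a call of depth $i$ returns a walk of length at most $2(h-i)g(R)/\theta$. Every site visited by $\mathrm{Grow}(o,0,\emptyset)$ is within distance $\sum_jk^{-j}\le2$ of $o$.

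Call $\theta$ *successful* if $\mathrm{Grow}(o,0,\emptyset)$ returns $R$ with $g(R)\ge\theta$. In that case, cut its walk into at most $(2h+1)g(R)/\theta$ pieces of length at most 1. One piece serves weight at least $\theta/(2h+1)$, and together with $o$ it forms a 3-set.

Take the least unsuccessful $\theta$ among $1,2,4,\dots$. With this threshold, define $R_g(p_0,\dots,p_i)$ as the set returned by $\mathrm{Grow}(p_i,i,C)$, where $C$ is the union of the sets $R_g$ of the proper prefixes of the chain. For $i=0$ this set has weight below $\theta$. For $i\ge1$, this very call was rejected in the last search made by its parent, so the weight is below $\theta k^{1-i}$.

If $\theta=1$, all these weights are zero and we take $P_g=\{o\}$. Otherwise $\theta/2$ was successful, and gives $P_g$ with $g(\Gamma(P_g))\ge\theta/(6h)$. This proves (2).

Now regard the walk defining $Q$ as a segment of depth 0. Recursively cut each segment of depth $i<h$ into at most $k$ consecutive segments of length at most $k^{-i-1}$. The first sites of a segment and of its ancestors form a chain. Let $\Pi(Q)$ consist of these chains.

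Since $k^{-h}<1/(2n)$, a segment of depth $h$ contains a single site $p$. By the case $i=h$ of the procedure, $\Gamma(p)$ is covered by the sets of its chain and the prefixes of that chain. This proves (3). Summing (2) over $\Pi(Q)$ gives the last assertion. □

An *oracle for $Q$* is an algorithm that, given integer weights $g\ge0$, returns a set $P$ of sites with $g(\Gamma(P))\ge g(\Gamma(Q))/\beta$. It need not know $Q$.

To *peel* a vector $z\ge0$, call the oracle with weights $z$, and let $X_1$ be the set of served customers of positive weight. Set their weights to zero, and repeat until no weight is gained. This gives at most $n$ disjoint sets $X_1,X_2,\dots$, each served by one output of the oracle.

**Proposition 3.2.** *Let $S\subseteq\Gamma(Q)$ and $z(S)>0$, and peel $z$ with an oracle for $Q$. For some $J\le2\beta z(V)/z(S)$, the sets $X_1,\dots,X_J$ contain at least half of the $z$-weight of $S$. One of them contains at least*

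$$\frac{z(S)^2}{4\beta\,z(V)\max_iz_i}\tag{4}$$

*members of $S$.*

**Proof:** As long as more than half of the weight of $S$ remains, each call removes weight at least $z(S)/(2\beta)$. This bounds $J$. The first $J$ sets contain at least $z(S)/(2\max_iz_i)$ members of $S$, and averaging gives (4). □

Now let $Q$ and $Q'$ be unknown sets of sites with $W=a(\Gamma(Q),\Gamma(Q'))>0$. Suppose that we have an oracle for each of them. Suppose also that $Q'$ is a 1-set at a known site $o'$, and that $\Gamma(Q)$ lies in a known set $V'$ of $\nu$ customers. The *response* to $X\subseteq V$ is the output of the oracle for $Q'$ on the weights $a(X,\cdot)$.

Consider the following algorithm.

1. Peel the indicator vector of $V'$ with the oracle for $Q$, obtaining $X_1,X_2,\dots$.
2. For each $j$, apply Proposition 3.1 at $o'$ to $g_j=a(X_j,\cdot)$. Let $A$ be the largest of the values $a(X_j,\Gamma(P_{g_j}))$.
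3. For each $J$ and each chain $\pi$ at $o'$, put $z^{J,\pi}_i=a(i,R_{g_j}(\pi))$ if $i\in X_j$ with $j\le J$, and $z^{J,\pi}_i=0$ otherwise. Peel this vector with the oracle for $Q$, and compute the response $P'$ to each resulting set $X$. Let $E$ be the largest of the values $a(X,\Gamma(P'))$.

**Proposition 3.3.** *This algorithm satisfies*

$$A^2E\ge\frac{W^3}{32\beta^5H_n^3\,\nu}.$$

**Proof:** Put $T=\Gamma(Q')$. By levelling, choose $S\subseteq\Gamma(Q)$ and $\Delta$ with $a(i,T)\ge\Delta$ on $S$ and $|S|\Delta\ge W/H_n$. By Proposition 3.2, the first $J$ sets of Step 1 contain half of $S$, for some $J\le2\beta\nu/|S|$. Fix this $J$.

Applying (3) to each $g_j$ gives

$$\sum_{\pi\in\Pi(Q')}z^{J,\pi}(S)\ge|S|\Delta/2.\tag{5}$$

For $\pi$ of depth $i$, put $\tau_\pi=6hk^{1-i}A$. By (2), $z^{J,\pi}(X_j)=g_j(R_{g_j}(\pi))\le\tau_\pi$ for $j\le J$. Hence

$$\max_iz^{J,\pi}_i\le\tau_\pi,\qquad z^{J,\pi}(V)\le J\tau_\pi.\tag{6}$$

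In particular, $A>0$. The numbers $\tau_\pi$ sum to at most $\beta A$ over $\Pi(Q')$. So (5) gives a chain with

$$z^{J,\pi}(S)\ge u\tau_\pi,\qquad u=\frac{|S|\Delta}{2\beta A}.$$

By (4) and (6), peeling this vector yields a set $X$ with at least $u^2/(4\beta J)$ members of $S$. Each of them contributes at least $\Delta$ to $a(X,T)$. The response to $X$ therefore gives

$$E\ge\frac{u^2\Delta}{4\beta^2J}\ge\frac{u^2|S|\Delta}{8\beta^3\nu}=\frac{(|S|\Delta)^3}{32\beta^5\nu A^2}.\qquad\square$$

**Theorem 3.1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for the covering model that, given $0<\delta\le1$, finds a ring with at most $b$ sites, length at most $(1+\delta)B$, and reward $\Omega(\delta^2\,\mathrm{OPT}/n^{1/3+\varepsilon})$. If all distances are at most $(1-\delta)B/2$, the ring has length at most $B$.*

**Proof:** Take $h=\lceil2/\varepsilon\rceil$, and for $p\ne q$ put

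$$d(p,q)=\frac{12\,c(p,q)}{\delta B}+\frac1b.$$

An optimal ring has $d$-length at most $13/\delta$. It therefore splits into at most $14/\delta$ arcs of $d$-length at most 1. By (1), two arcs $Q,Q'$, possibly equal, have $W=\Omega(\delta^2\,\mathrm{OPT})$. Their first sites $o,o'$ satisfy $c(o,o')\le B/2$.

Try every pair $o,o'$ satisfying this inequality. Run the algorithm above with $V'=V$ and the oracles of Proposition 3.1 at $o$ and $o'$. For the correct pair, Proposition 3.3 yields 3-sets $P$ at $o$ and $P'$ at $o'$ with

$$a(\Gamma(P),\Gamma(P'))\ge\max(A,E)\ge\frac{W}{H_n(32\beta^5n)^{1/3}}=\Omega(W/n^{1/3+\varepsilon}).$$

Each of the two walks has $c$-length at most $\delta B/4$ and at most $3b+1$ sites. Doubling both walks and the edge $oo'$, and shortcutting, gives a ring of length at most $2c(o,o')+\delta B$. Now (1) and thinning prove both assertions. □

The budget need not be known in advance.

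**Corollary 3.1.** *For fixed $\varepsilon>0$ and $0<\delta\le1$, one can compute in polynomial time a list of rings with at most $b$ sites that has the following property. For every ring $C$ with at most $b$ sites, some listed ring has length at most $(1+\delta)c(C)$ and reward $\Omega(f(C)/n^{1/3+\varepsilon})$.*

**Proof:** Apply Theorem 3.1 with slack $\delta/3$. Use as budgets the powers $(1+\delta/3)^j$, $j\ge0$, until they exceed $b\max c$. The additional budget $1/2$ deals with rings of length zero. □

In particular, for a given fixed charge $F>0$, the best listed ring approximates the maximum of $f(C)/(F+c(C))$ within $O(n^{1/3+\varepsilon})$, with no constraint relaxed.

## 4. Approximation results without slack

Slack is needed above only because two rewarded nodes may be almost $B/2$ apart. A ring through such a pair consists of two almost shortest paths. In the standard model, this lets us divide the instance into nearly disjoint parts.

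We use the algorithm of Bansal et al. (2004). Given two endpoints in a metric space, a length bound and a set of prized points, it finds a path within the bound that visits at least a third of the optimal number of prized points.

**Theorem 4.1.** *For the standard model with integer lengths bounded by a polynomial in $n$, and every fixed $\varepsilon>0$, one can find in polynomial time a ring with at most $b$ nodes, length at most $B$, and reward $\Omega(\mathrm{OPT}/n^{4/11+\varepsilon})$.*

**Proof:** We may take $B$ to be a polynomially bounded integer. Put $B'=B+1/2$; a ring of length at most $B'$ is then within the budget. The symbols $\lesssim$ and $\gtrsim$ hide fixed powers of $\beta$ and $\log n$. These are absorbed in $n^\varepsilon$ when $h$ is large.

*Step 1: an oracle without slack.* Suppose that we know the endpoints, the length $L$ and the number $b_1$ of nodes of a path $Q$. Given weights $g$, try each weight as a threshold, prize the nodes that reach it, and run the algorithm of Bansal et al. Keep the endpoints and up to $b_1$ prized nodes.

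By levelling, the best result has weight at least $g(Q)/(3H_n)\ge g(Q)/\beta$. So we have an oracle for $Q$ whose paths have the same endpoints, length at most $L$, and at most $3b_1$ nodes. With equal endpoints and thinning, it deals with the node rewards, which we ignore from now on.

*Step 2: one class of pairs.* Discard the pairs with $c(i,j)>B/2$. Any remaining pair is a feasible ring. So pairs of reward below $n^{-2}$ times the maximum can be discarded as well.

Classify the rest by reward, within a factor of two, and by the power of two $\sigma\ge1/4$ for which

$$\sigma\le B'/2-c(i,j)<2\sigma.\tag{7}$$

There are $O(\log^2n)$ classes. It suffices to treat one class, as a graph $G$ with unit rewards. Let OPT now refer to $G$.

We record an observation.

$(*)$ Two walks of length $O(\sigma)$, on node sets $X,Y$ of size $O(b)$, give a feasible ring of reward $\Omega(a(X,Y))$.

Indeed, cut both walks into pieces of length at most $\sigma/2$ and take the best pair of pieces. Double the two pieces and an edge $ij$ of $G$ between them. The length is at most $2c(i,j)+2\sigma\le B'$, and thinning finishes the construction.

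If $\sigma>B'/16$, Theorem 3.1 followed by $(*)$ proves the result. So assume $\sigma\le B'/16$. Put $q=\lfloor B'/(16\sigma)\rfloor$ and $\omega=B'/(2q)$, so that $8\sigma\le\omega<16\sigma$.

*Step 3: opposite arcs.* Lay an optimal ring on a circle of circumference $B'$, lengthening one edge as necessary. Let $uv$ be an edge of $G$ with both ends on the ring, and put $u$ at position 0.

By (7), both arcs from $u$ to $v$ are shorter than $c(u,v)+4\sigma$. By the triangle inequality, the circular distance from $u$ to any node $p$ of the ring is then between $c(u,p)$ and $c(u,p)+4\sigma$.

Cut the circle at the positions $\xi+t\omega$, $t\in\mathbb Z$, with $\xi$ uniform in $[0,\omega)$. For $1\le t\le q$, let $Q_t$ be the set of nodes in $[\xi+(t-1)\omega,\xi+t\omega)$, and let $Q'_t$ be the set of nodes in the opposite arc.

By (7), the ends of any edge of $G$ on the ring are within $2\sigma$ of being antipodal. They lie in opposite arcs with probability at least $3/4$. Thus, for some $\xi$, the numbers $W_t=a(Q_t,Q'_t)$ sum to at least $\frac34\mathrm{OPT}$.

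Both $Q_t$ and $Q'_t$ lie in

$$V_t=\{p:\ |c(u,p)-t\omega|\le2\omega\ \text{ or }\ |c(u,p)-(q-t)\omega|\le2\omega\}.$$

The algorithm tries every $u$, and so knows these sets. A node belongs to at most ten of them. Hence the sizes $n_t=|V_t|$ sum to at most $10n$.

*Step 4: one pair of arcs.* The *type* of a pair of arcs consists of its four end nodes, its two lengths $L,L'\le\omega$, and its two sizes $b_1,b_2$. An *exact pair* for this type consists of two walks in $V_t$ with those end nodes, total length at most $L+L'$, and at most $4(b_1+b_2)$ nodes. Its value is $a(X,Y)$, where $X$ and $Y$ are the two node sets.

For every $t$ and every type, we run the four procedures below inside $V_t$, using the oracles of Step 1. Consider the true type of a pair with $W_t>0$, and let $E_t$ be the best value of an exact pair found for it.

(a) Apply Proposition 3.3 with $V'=V_t$ and $d=c/(2\omega)+1/(2b)$ on distinct nodes. It gives

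$$W_t^3\lesssim n_tA_t^2E_t.\tag{8}$$

Here $A_t$ is attained by two walks to which $(*)$ applies.

(b) Following Gupta et al. (2010), sort the $W_t$ edges by their position on $Q_t$. By the Erdős–Szekeres theorem, at least $\sqrt{W_t}$ of them are also monotone along $Q'_t$. They lie on a path of length at most $L+L'$ in $V_t\times V_t$ with the sum metric. There are two possible choices for the endpoints of this path, one for each direction along $Q'_t$.

Run the algorithm of Bansal et al. for both choices, with the edges of $G$ prized. Keep up to $b_1+b_2$ prized points, noting that $\sqrt{W_t}\le b_1+b_2$. The two projections form an exact pair, so

$$W_t\lesssim E_t^2.\tag{9}$$

(c) Level $a(Q_t,\cdot)$ on $Q'_t$, obtaining $T\subseteq Q'_t$ and $\Delta'$ with $|T|\Delta'\gtrsim W_t$. Peel the indicator vector of $V_t$ with the oracle for $Q'_t$, and answer each set with the oracle for $Q_t$. By (4), one set contains $\gtrsim|T|^2/n_t$ members of $T$. Therefore

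$$W_t|T|\lesssim n_tE_t.\tag{10}$$

(d) Level $a(\cdot,T)$ on $Q_t$, obtaining $S$ and $\Delta$ with $|S|\Delta\gtrsim W_t$. Peel the indicator vector of $V_t$ with the oracle for $Q_t$, and compute all responses. For some $J\lesssim n_t/|S|$, the sets $X_1,\dots,X_J$ contain half of $S$.

Let $z^y$ be the indicator vector of the neighbours of $y$ in their union. Then

$$\sum_{y\in T}z^y(S)\gtrsim W_t,\qquad\sum_{y\in T}z^y(V)=\sum_{j\le J}a(X_j,T)\lesssim JE_t.$$

By the Cauchy–Schwarz inequality, some $y\in T$ has $z^y(S)^2/z^y(V)\gtrsim W_t^2/(|T|JE_t)$. Try every $J$ and $y$, peel $z^y$, and compute the responses. By (4), $E_t\gtrsim\Delta W_t^2/(|T|JE_t)$, and hence

$$W_t^3\lesssim n_t|T|E_t^2.\tag{11}$$

The product of (9), (10), (11) and the square of (8) is

$$W_t^{11}\lesssim n_t^4A_t^4E_t^7.\tag{12}$$

*Step 5: assembly.* For each $t$, choose either nothing or one type with its best exact pair. Join all first walks in order, and then all second walks. Require total length at most $B$ and $\sum(b_1+b_2)\le b$.

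Dynamic programming maximizes the total value in polynomial time. Its state records $t$, the first and current end nodes of both sequences, and the length and size used. The true types are a feasible choice.

Each edge of $G$ is counted at most twenty times. After shortcutting and thinning, we therefore have a feasible ring of reward $\Omega(\sum_tE_t)$. By $(*)$, we also have one of reward $\Omega(\max_tA_t)$. If $Z$ is the better of the two rewards, (12) and Hölder's inequality give

$$\mathrm{OPT}\lesssim(\max_tA_t)^{4/11}\Big(\sum_tn_t\Big)^{4/11}\Big(\sum_tE_t\Big)^{7/11}\lesssim n^{4/11}Z.\qquad\square$$

## 5. Hardness results for the covering model

We now show that the exponent in Theorem 3.1 is best possible. Two published results are needed.

- By the sparsification lemma (Impagliazzo et al., 2001), the randomized Exponential Time Hypothesis implies that no bounded-error algorithm decides 3-SAT with $m_0$ clauses in time $2^{o(m_0)}$.
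- By Dinur (2007), there are constants $\gamma,c_0>0$ and a polynomial-time reduction from such a formula to a 3-CNF formula with $m$ clauses, where $m_0\le m\le m_0(\log m_0)^{c_0}$. The reduction preserves satisfiability. If the input is unsatisfiable, every assignment violates more than $\gamma m$ clauses of the output.

We begin with two combinatorial propositions. The extremal choice of a subgraph in the first is a known way to obtain expansion; compare Tomon (2024).

**Proposition 5.1.** *Let $0<\eta<1/2$ and $t\ge2$, put $\ell=\lceil\log(8t/\eta)/\log(1+\eta)\rceil$, and suppose that $M^{\eta/(8t)}\ge2t\ell\,4^{1/\eta}$. Let $G$ have at most $M$ vertices and minimum degree at least $M^{2\eta}$. Suppose its vertices are coloured so that the neighbours of each vertex have distinct colours.*

*Then there are $t$ vertices of distinct colours, and at least $M^{\eta/2}$ pairwise disjoint sets of colours, with the following property. For each of these sets, any two of the $t$ vertices are joined by a walk with at most $2\ell$ interior vertices, all coloured from that set.*

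**Proof:** Choose a non-empty subgraph $G'$ maximizing $D/|G'|^\eta$, where $D$ is its minimum degree and $|G'|$ is its number of vertices. Then $D\ge M^\eta$. Repeatedly deleting a vertex of minimum degree shows that a vertex set $Y$ in $G'$ spans at most $D|Y|(|Y|/|G'|)^\eta$ edges.

Let $Z$ be a set of at most $D/2$ colours, and let $u$ be a vertex of $G'$. Put $Y_0=\{u\}$. Obtain $Y_{i+1}$ from $Y_i$ by adding all its neighbours in $G'$ with colours outside $Z$.

Each vertex of $Y_i$ has at least $D/2$ neighbours in $Y_{i+1}$. So $Y_{i+1}$ spans at least $D|Y_i|/4$ edges. Writing $x_i=4^{1/\eta}|Y_i|/|G'|$, we get $x_{i+1}^{1+\eta}\ge x_i$. Since $x_0\ge1/M$, it follows that

$$\frac{|Y_\ell|}{|G'|}\ge4^{-1/\eta}M^{-\eta/(8t)}\ge\frac{2t}{\mu},\qquad\mu=M^{\eta/(4t)}.\tag{13}$$

Fix $\lfloor\mu\rfloor$ neighbours of one vertex of $G'$. They have distinct colours. By (13), some vertex lies in the sets $Y_\ell$ of at least $t$ of them. Choose walks of at most $\ell$ steps from these $t$ vertices to the common vertex, avoiding $Z$ after their initial vertices. The non-initial vertices use at most $t\ell$ colours. Record this set of colours and add it to $Z$.

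Starting from $Z=\emptyset$, we can do this at least $D/(2t\ell)$ times. There are at most $\mu^t=M^{\eta/4}$ choices for the $t$ vertices. So one choice occurs at least $M^{3\eta/4}/(2t\ell)\ge M^{\eta/2}$ times. □

**Proposition 5.2.** *Let $S_1,\dots,S_{2K}$ be random subsets of $m$ clauses, each containing each clause independently with probability $\alpha$. Suppose that $L\ln(2K+1)\le\alpha^L\zeta m/3$. With probability at least $1-e^{-m}$, the following holds. For any $s\ge3/(\alpha^L\zeta)$ pairwise disjoint sets $I_1,\dots,I_s$ of at most $L$ indices each, all but at most $\zeta m$ clauses lie in $\bigcup_r\bigcap_{i\in I_r}S_i$.*

**Proof:** It suffices to take $s=\lceil3/(\alpha^L\zeta)\rceil$. For a fixed family, the clauses are missed independently, each with probability at most $e^{-s\alpha^L}$. A union bound over families and sets of missed clauses bounds the failure probability by

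$$(2K+1)^{Ls}\,2^m\,e^{-s\alpha^L\zeta m}\le2^me^{-2m}\le e^{-m}.\qquad\square$$

**Theorem 5.1.** *Assume the randomized Exponential Time Hypothesis, and fix $0<\varepsilon<1/3$. No randomized polynomial-time algorithm for the covering model finds, with probability at least $2/3$, a ring with at most $n^{\varepsilon/7}b$ sites, length at most $n^{\varepsilon/7}B$, and reward at least $\mathrm{OPT}/n^{1/3-\varepsilon}$.*

*This holds even if $N\le n^{\log n}$ and the only rewards are unit rewards on a perfect matching. One may further require either that all lengths are zero or that each site serves a single customer.*

**Proof:** Take a formula with $m$ clauses produced by Dinur's reduction, with $m$ large. Put

$$\eta=\varepsilon/2,\qquad\alpha=(\log m)^{-c_0-1},\qquad t=\lceil6/(\alpha\gamma)\rceil,\qquad\zeta=\gamma/t^2,$$

and let $\ell$ be as in Proposition 5.1. Let $K$ be the largest power of two with $2\ell\ln(2K+1)\le\alpha^{2\ell}\zeta m/3$, and put $M=\lfloor K^{1+\eta}\rfloor$.

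Since $\ell=O(\log\log m)$, we have $\ln K=m^{1-o(1)}$. Also $\ln(2K+1)\le\alpha\gamma m/6$. In particular, $M$ satisfies the hypothesis of Proposition 5.1, and $M^{\eta/2}\ge3/(\alpha^{2\ell}\zeta)$.

Draw $S_1,\dots,S_{2K}$ as in Proposition 5.2. With probability $1-o(1)$, its conclusion holds for both parameter pairs $(2\ell,\zeta)$ and $(1,\gamma/2)$. By Chernoff's bound, with probability $1-o(1)$ every $S_i$ has at most $2\alpha m$ clauses. We abort if this last condition fails.

*The instance.* Call the first $K$ indices rows and the others columns. A site is a pair $(i,\chi)$, where $\chi$ is an assignment to the variables of $S_i$ that satisfies all its clauses.

For each row $i$, column $j$ and $y\in\{1,\dots,K\}$, create two customers $(i,j,y)^-$ and $(i,j,y)^+$, with reward 1 for this pair. Thus $n=2K^3$.

For each assignment $\xi$ to the variables common to $S_i$ and $S_j$, draw an independent uniform value $\psi(i,j,\xi)\in\{1,\dots,K\}$. Write $\chi_{ij}$ for the restriction of $\chi$ to these variables.

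- A row site $(i,\chi)$ serves $(i,j,\psi(i,j,\chi_{ij}))^-$ for every column $j$.
- A column site $(j,\chi)$ serves $(i,j,\psi(i,j,\chi_{ij}))^+$ for every row $i$.

All lengths are zero, and $b=2K$. We have $N\le2K\cdot2^{6\alpha m}\le2^{7\alpha m}$. So the instance is built in time $2^{O(\alpha m)}=2^{o(m_0)}$. Since $\log n=m^{1-o(1)}$, we also have $KN\le n^{\log n}$.

*Satisfiable formulas.* The $2K$ restrictions of a satisfying assignment earn one reward for every row and column. Hence $\mathrm{OPT}\ge K^2$.

*Unsatisfiable formulas.* We show that, with probability $1-o(1)$, every set $P$ of at most $M$ sites has

$$f(P)\le2M^{1+2\eta}\le2K^{1+5\eta}.\tag{14}$$

For each rewarded triple $(i,j,y)$, choose one row site and one column site of $P$ that serve it, and join them by an edge. Colour each site by its index. A site and the colour of one of its neighbours determine the triple. So this graph has $f(P)$ distinct edges, and the neighbours of each vertex have distinct colours.

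Call an edge *true* if its two assignments agree on their common variables, and *accidental* otherwise.

An accidental edge is a collision between two different arguments of $\psi$. Different edges belong to different triples, and so involve disjoint arguments. Put $T=\lceil M^{1+2\eta}\rceil$. For a fixed $P$, the probability that some choice of edges includes $T$ accidental ones is at most

$$\binom{M^2}{T}K^{-T}\le(eK^{-\eta})^T\le2^{-T}.$$

There are at most $2^{8mM}$ sets $P$, and $mM=o(T)$. With probability $1-o(1)$, then, no $P$ has more than $M^{1+2\eta}$ accidental edges.

Suppose that some $P$ has more than $M^{1+2\eta}$ true edges. They contain a subgraph of minimum degree at least $M^{2\eta}$. Let $p_1,\dots,p_t$ be the sites given by Proposition 5.1.

Consider two of these sites. The colour sets of the interiors of their connecting walks are pairwise disjoint. By Proposition 5.2, every clause, with at most $\zeta m$ exceptions, belongs to the clause sets of all interior sites of one of the walks. Each variable of such a clause is assigned at every interior site, and true edges preserve its value. The two sites therefore agree on that variable whenever both assign it.

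Over all pairs of sites, at most $\binom t2\zeta m\le\gamma m/2$ clauses are exceptional. The $t$ sites have distinct indices. So, by Proposition 5.2 with $L=1$, their clause sets contain all but at most $\gamma m/2$ clauses.

Give each variable its value at the first of $p_1,\dots,p_t$ that assigns it, and set the remaining variables arbitrarily. Every clause that is covered and not exceptional is satisfied. At most $\gamma m$ clauses are violated, which is a contradiction. This proves (14).

*The gap.* For large $K$ we have $n^{\varepsilon/7}b\le M$ and $K^2/n^{1/3-\varepsilon}>2K^{1+5\eta}$. An algorithm as in the statement would thus decide 3-SAT with bounded error in time $2^{o(m_0)}$.

For the last variant, replace each site by a cluster of $K$ sites, one for each customer that it serves. Put distance 0 within clusters and distance 1 between clusters, and set $B=2K$ and $b=2K^2$. A satisfying assignment still earns $K^2$. A ring of length at most $n^{\varepsilon/7}B$ meets at most $M$ clusters, so (14) applies again. □

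## 6. Conclusion

For symmetric metrics, non-negative rewards and any fixed positive length slack, the reward of the QSTSP can be approximated within $O(n^{1/3+\varepsilon})$. In the covering model this exponent is exact under the randomized Exponential Time Hypothesis. The same exponent, under the same assumptions but without slack, governs the ratio of reward to fixed charge plus length.

Two questions remain. Our lower bound uses many sites per customer, so it does not exclude an exponent below $1/3$ for the standard model. An exponent below $1/4$ there would also improve on Bhaskara et al. (2010). Nor have we determined whether the exponent $4/11$ for exact budgets can be lowered to $1/3$.
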